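\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,times,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}

\title{Benign overfitting in the Koopman Kalman Filter (KKF): Its exact limit, its spurious eigenvalues and its long-time optimality among linear filters}
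\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Koopman Kalman Filter (KKF) runs a Kalman recursion on operators fitted to $N$ noisy transitions by unregularized kernel Extended Dynamic Mode Decomposition (kEDMD). We determine its limit as $N\to\infty$, for Mat\'ern kernels in any fixed dimension. The fitted operators do not converge to the true ones. The filter converges to the exact lifted Kalman filter with process and observation covariances multiplied by explicit factors. These factors depend on one number $\rho$, which is the same for all systems. If $\rho<1$, they cancel in the gain as time grows. For a mixing system, KKF then attains the least mean square error of any affine filter, while overstating its error covariance by exactly $1/(1-\rho^2)$. On regular grids we prove that $\rho<1$ for every dimension and smoothness and that, with centred data, the convergence is uniform in time. The proof rests on a limit law for the kEDMD spectrum. Outside the disc of radius $\rho$, this spectrum converges to the true Koopman eigenvalues together with spurious ones given by an explicit Poisson process.
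\end{abstract}

\section{Introduction}

A filter estimates the present state of a random dynamical system from the noisy measurements collected so far. Kalman \cite{Kalman} solved this problem for linear systems, within the class of estimators that are affine in the measurements. With Gaussian noise his estimator is the conditional expectation. For nonlinear systems the conditional expectation has in general no finite-dimensional recursion \cite{CM}.

The Koopman operator makes Kalman's recursion available for nonlinear systems, because it acts linearly on functions of the state. It can be estimated from data by kEDMD \cite{WRK} or by conditional embeddings \cite{Song}. Estimators built on it include the Koopman observer \cite{SB}, the kernel Kalman rule \cite{GKN} and several recent variants \cite{GFB,Peng,Vaidya}.

Olgu\'in, Osses and Ram\'irez \cite{OOR} formulated KKF and studied its behaviour for large $N$. They fit the operators to one noisy transition and one noisy observation at each of $N$ nodes, without regularization. They state that the filter converges to the optimal one at the rate $N^{-1/2}$. Two difficulties leave the question open. First, their recursion is affine in the observations, so the most it can reach is the best affine estimator. Second, their operator bound (\cite[Lemma 1]{OOR}, \cite[Theorem 6]{OOR2}) needs the covariance operator to be bounded below, which is impossible for a compact operator in infinite dimension.

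The second difficulty is a real one. Unregularized kEDMD interpolates the noise, and kernel interpolation of noisy data is inconsistent in fixed dimension \cite{RZ,Buchholz}. Established error bounds avoid this situation. They concern deterministic maps \cite{Kohne}, or truncated and regularized estimators \cite{Philipp,Kostic}. Spurious eigenvalues are a known defect of these methods, and residuals can detect them \cite{CLRT,Herwig}, but those works do not give their law.

In this article we show that KKF can succeed although its operators are inconsistent. The nodes are either a regular grid, with any Mat\'ern kernel, or independent samples, with a range of kernels that contains the choice $\nu=1/2$ of \cite{OOR} in every dimension. A constant $\rho$ governs the answer. It depends only on the dimension, the smoothness of the kernel and the type of design.
\begin{itemize}
\item \emph{The filter} (Theorem \ref{th:filter}). KKF converges to the exact lifted Kalman filter with noise covariances $c_k\Q_k$ and $c_{k+1}\mathcal R_k$, where $c_k=1+\rho^2+\dots+\rho^{2k}$. In general this is not the limit stated in \cite{OOR}. Rescaling the covariances by one computable number removes the error.
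\item \emph{Long times} (Theorem \ref{th:uniform}). If $\rho<1$ and the system is mixing, the limit approaches the best affine filter exponentially fast, with no rescaling. On grids, with centred data, the convergence in $N$ is uniform over all times.
\item \emph{The spectrum} (Theorem \ref{th:spec}). In the region $|\lambda|>\rho$, kEDMD finds every true eigenvalue. It also produces spurious eigenvalues that persist as $N\to\infty$, and we identify their joint law.
\end{itemize}

The spectral argument follows the characteristic polynomial method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}. The closest result is that of Coste \cite{Coste}, who obtained a Poisson product for sparse matrices with independent Bernoulli entries. See also \cite{BCN,HL}. In the kEDMD matrix the entries of a row are dependent, and we control only their second moments. We handle this with a determinant inequality for independent rows, which also controls the reuse of the same data at every time step. The terms benign and tempered overfitting come from regression \cite{Bartlett,Mallinar}.

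Section 2 fixes the setting. Section 3 contains the theorems and their proofs. Section 4 evaluates the limits in closed form, and Section 5 discusses their scope.

\section{Preliminaries}

\subsection{Filtering problem}

Let $(\bx_k)_{k\ge0}$ be a Markov chain on $\X\subset\R^n$ with transition density $p$. The observations $\by_k\in\R^{n_y}$, $k\ge1$, are conditionally independent given the states, and $\by_k$ is drawn from a fixed kernel at $\bx_k$. Put
\[
g(x)=\E[\by_k\mid \bx_k=x],\qquad \Sigma(x)=\mathrm{Cov}(\by_k\mid\bx_k=x).
\]
Fix $\nu>0$ and let $\tau=\nu+n/2$.

\begin{assu}\label{as:model}
The set $\X$ is the closure of a bounded Lipschitz domain. The functions $p$ and $g$ are of class $C^{\lceil\tau\rceil}$, and $\bx_0$ has a continuous density. The observations are bounded, and $\Sigma$ is continuous and positive definite.
\end{assu}

We write $\|\cdot\|$ for the norm of $L^2=L^2(\X,dx)$ and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. The density of $\bx_k$ is $\pi_k$, and $\pi_k(f)=\int\pi_kf$. The Koopman operator and the conditional covariance are
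\[
\U f(x)=\int_\X p(x,t)f(t)\,dt,\qquad \Gamma(f,f')=\U(ff')-\U f\,\U f'.
\]
The adjoint of $\U$ in $L^2$ is $\U^\dagger$. The covariances of the lifted initial state and of the lifted noises are
\[
\Q_0(f,f')=\pi_0(ff')-\pi_0(f)\pi_0(f'),\qquad \mathcal R_k=\pi_k(\Sigma),
\]
\begin{equation}\label{eq:Q}
\Q_k(f,f')=\pi_{k-1}(\Gamma(f,f'))=\pi_k(ff')-\pi_{k-1}(\U f\,\U f'),\qquad k\ge1.
\end{equation}

\subsection{Linear estimation and Kalman filter}

A pair $(f,v)$, with $v\in\R^{n_y}$, defines the \emph{output} $f(\bx_k)+v^\top(\by_k-g(\bx_k))$. The coordinates of $\bx_k$ are outputs with $v=0$, and $v^\top\by_k$ is the output of $(v^\top g,v)$. Suppose that means $m$ and covariances $C$ are assigned to these outputs. The associated estimator and error covariance are
\begin{equation}\label{eq:LS}
\hat\bx_k=m^x+C^{xy}(C^{yy})^{-1}(\by_{1:k}-m^y),\qquad \bP_k=C^{xx}-C^{xy}(C^{yy})^{-1}C^{yx},
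\end{equation}
where $x$ refers to $\bx_k$ and $y$ to $\by_{1:k}$.

\begin{defn}[Inflated filter]
For a positive sequence $c=(c_s)_{s\ge0}$, let $\hat\bx_k^c$ and $\bP_k^c$ be given by \eqref{eq:LS} with the true means $\pi_0(\U^kf)$ and the covariances
\begin{equation}\label{eq:Cc}
C^c(k,f,v;\,l,f',v')=\sum_{s=0}^{k\wedge l}c_s\,\Q_s(\U^{k-s}f,\U^{l-s}f')+\mathbf 1_{k=l}\,c_{k+1}\,v^\top\mathcal R_kv'.
\end{equation}
For $c\equiv1$ we write $\hat\bx_k^\lin$ and $\bP_k^\lin$.
\end{defn}

This is the Kalman filter of the exact lifted system with noise covariances $c_k\Q_k$ and $c_{k+1}\mathcal R_k$. The sequence $(\U^{k-s}f(\bx_s))_{s\le k}$ is a martingale, so for $c\equiv1$ formula \eqref{eq:Cc} is the true covariance of the outputs. Hence $\hat\bx_k^\lin$ is the best affine estimator of $\bx_k$, and $\bP_k^\lin$ is its true error covariance.

\subsection{Setting for Koopman operator approximation}

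Let $\Lambda_\kappa$ be the Fourier multiplier $(\kappa^2+|\xi|^2)^{\tau/2}$, and let $\|\cdot\|_2$ be the norm of $L^2(\R^n)$. We use the Mat\'ern kernel of smoothness $\nu$ and inverse length scale $\kappa>0$. Its Reproducing Kernel Hilbert Space is $H^\tau(\R^n)$, with norm proportional to $\|\Lambda_\kappa u\|_2$. Let $\Hk$ be the space of restrictions to $\X$.

\begin{assu}\label{as:design}
The nodes $x_1,\dots,x_N$ follow one of two designs.
\begin{itemize}
\item[(G)] They are the points of $h\Z^n\cap\X$, with $h\to0$, and $\nu>0$ is arbitrary.
\item[(R)] They are independent with a positive Lipschitz density $q$ on $\X$, and either $\nu<n/2$ or $(n,\nu)=(1,1/2)$.
\end{itemize}
Given the nodes, one successor $x_i^+\sim p(x_i,\cdot)$ and one observation $y_i$ are drawn at each $x_i$, all independently.
\end{assu}

Assumptions \ref{as:model} and \ref{as:design} are in force throughout. The trajectory to be filtered is independent of these data, and $\E_\by$ denotes expectation over that trajectory alone.

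The \emph{cardinal function} $L_i$ minimizes $\|\Lambda_\kappa u\|_2$ subject to $u(x_j)=\mathbf 1_{i=j}$ for all $j$. The interpolation operator and the kEDMD operators are
\[
I_Nf=\sum_if(x_i)L_i,\quad \U_Nf=\sum_if(x_i^+)L_i,\quad \G_Nv=\sum_i(v^\top y_i)L_i,\quad \B_Nu=\sum_i(u^\top x_i)L_i.
\]
In the basis of kernel sections, the last three give the matrices of \cite{OOR}. In the basis $(L_j)$, the matrix of $\U_N$ is $A=(L_j(x_i^+))_{i,j}$.

\emph{Centred} interpolation subtracts the sample mean before interpolating and adds it back afterwards. It replaces $L_i$ by $L_i+(1-\sum_jL_j)/N$ and gives $\U_N1=1$. Our results hold for both versions unless we say otherwise.

We identify bilinear forms on $\Hk$ with operators, and $*$ denotes the adjoint in $\Hk$. Start from $\langle\hat\mu_0,f\rangle_\Hk=\pi_0(f)$ and $\mathcal P_0=\Q_0$. For a real number $\alpha$, the filter is
\begin{equation}\label{eq:KKF}
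\begin{aligned}
\hat\mu_k^-&=\U_N^*\hat\mu_{k-1},&\mathcal P_k^-&=\U_N^*\mathcal P_{k-1}\U_N+\alpha\Q_k,\\
\mathcal S_k&=\G_N^*\mathcal P_k^-\G_N+\alpha\mathcal R_k,&\mathcal K_k&=\mathcal P_k^-\G_N\mathcal S_k^{-1},\\
\hat\mu_k&=\hat\mu_k^-+\mathcal K_k(\by_k-\G_N^*\hat\mu_k^-),\qquad&\mathcal P_k&=(I-\mathcal K_k\G_N^*)\mathcal P_k^-.
\end{aligned}
\end{equation}
It returns $\hat\bx_{N,k}=\B_N^*\hat\mu_k$ and $\bP_{N,k}=\B_N^*\mathcal P_k\B_N$. KKF, as derived in \cite[Section 3.2]{OOR}, is the case $\alpha=1$. There the initial mean and the covariances are estimated from samples, which Theorem \ref{th:filter} also allows.

Split the operators into a mean part and a noise part:
\[
\U_N=\bar\U+W,\qquad \bar\U=I_N\U,\qquad Wf=\sum_i\big(f(x_i^+)-\U f(x_i)\big)L_i,\qquad Vv=\sum_iv^\top(y_i-g(x_i))L_i.
\]
The fitted version of a pair $(f,v)$ is $F=I_Nf+Vv$. Both $\B_Nu$ and $\G_Nv$ have this form.

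\begin{prop}[\cite{Kalman}]\label{pr:batch}
The recursion \eqref{eq:KKF} returns \eqref{eq:LS} with the means $\pi_0(\U_N^kF)$ and the covariances
\begin{equation}\label{eq:CN}
C_N=\Q_0(\U_N^kF,\U_N^lF')+\alpha\sum_{s=1}^{k\wedge l}\Q_s(\U_N^{k-s}F,\U_N^{l-s}F')+\mathbf 1_{k=l}\,\alpha\,v^\top\mathcal R_kv',
\end{equation}
provided that $C_N^{yy}$ is invertible at all times up to the present one.
\end{prop}

For $\alpha>0$ this is Kalman's projection theorem for the linear system with transition $\U_N^*$. It extends to real $\alpha$ because both sides are rational in $\alpha$ and the $\mathcal S_k$ are the successive Schur complements of $C_N^{yy}$.

Finally, we recall the sampling inequality \cite[Section 4]{ALT}. The fill distance of a set $Z$ in $D$ is $\sup_{x\in D}\mathrm{dist}(x,Z)$. Let $u\in H^\tau(\R^n)$ vanish on $Z$. Then
\begin{equation}\label{eq:samp}
\|u\|\le C\eta^\tau\|\Lambda_\kappa u\|_2,\qquad\text{respectively}\qquad \|u\|_2\le C\eta^\tau\|\Lambda_0u\|_2,
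\end{equation}
if $Z\subset\X$ has a sufficiently small fill distance $\eta$ in $\X$, respectively if $Z$ has fill distance $\eta$ in $\R^n$.

\section{Main results}

The argument has six parts. The first describes the cardinal functions at the scale of the node spacing and defines $\rho$. The second proves the determinant inequality. The third and fourth find the limits of the powers and of the spectrum of $\U_N$. The last two treat the filter, on a finite horizon and then uniformly in time.

\subsection{Local form of the interpolant}

This part is preparatory. It uses the localization of cardinal functions, known as screening in kriging \cite{MStein,HNW}, and the Poisson coupling argument of \cite{PY}. The energy below is that of Duchon's splines \cite{Duchon}.

\begin{defn}[Noise radius]
Let $\Pi=\Z^n\setminus\{0\}$ in design (G), and let $\Pi$ be a Poisson process of unit intensity on $\R^n$ in design (R). Let $\ell$ minimize $\|\Lambda_0u\|_2$ among the $u\in H^\tau(\R^n)$ with $u(0)=1$ and $u|_\Pi=0$. The \emph{noise radius} is
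\[
\rho=\big(\E\|\ell\|_2^2\big)^{1/2}.
\]
\end{defn}

We identify a family $K=(K_1,\dots,K_N)$ in a Hilbert space with the map $e\mapsto\sum_je_jK_j$ on $\C^N$. Thus $\|K\|_\HS^2=\sum_j\|K_j\|^2$. The family $L=(L_i)$ is regarded in $L^2$.

\begin{prop}\label{pr:local}
The minimizer $\ell$ exists and $0<\rho<\infty$. For each integer $M$ there are a random function $\ell^M$, bounded by $M$ and supported in $\{|x|\le M\}$, and a family $L^M$ determined by the nodes, with the following properties.
\begin{itemize}
\item[a)] $\E\|\ell-\ell^M\|_2^2\to0$ as $M\to\infty$.
\item[b)] $|L_i^M|\le M$. The support of $L_i^M$ lies within $C_MN^{-1/n}$ of $x_i$ and meets at most $C_M$ other supports.
\item[c)] For $a\in C(\X)$ and $j\ge1$, in probability as $N\to\infty$,
\[
\|L-L^M\|_\HS^2\to|\X|\,\E\|\ell-\ell^M\|_2^2,\qquad \sum_ia(x_i)\int_\X(L_i^M)^j\to\int_\X a\cdot\E\int_{\R^n}(\ell^M)^j.
\]
\item[d)] With probability tending to one, $\|I_Nf-f\|\le N^{-1/2}\|f\|_\Hk$ for all $f\in\Hk$.
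\end{itemize}
\end{prop}

Fix a smooth $\chi$ supported in the open unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Let $\chi_r$ denote a translate of $\chi(\cdot/r)$.

\begin{lem}\label{lem:cut}
Let $\Lambda$ be $\Lambda_\kappa$ or $\Lambda_0$. If $u\in H^\tau(\R^n)$ vanishes on a set of fill distance $\eta\le2r$ in $\R^n$, then
\[
\|\Lambda(\chi_ru)-\chi_r\Lambda u\|_2\le C(\eta/r)^{1/2}\|\Lambda u\|_2.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Write the symbol as $\langle\xi\rangle^\tau$, where $\langle\cdot\rangle$ is $1$-Lipschitz and $\tau>1/2$. Separating the cases $|\xi-\xi'|\le\langle\xi'\rangle/2$ and $|\xi-\xi'|>\langle\xi'\rangle/2$ gives
\[
|\langle\xi\rangle^\tau-\langle\xi'\rangle^\tau|\le C|\xi-\xi'|^{1/2}\langle\xi'\rangle^{\tau-1/2}+C|\xi-\xi'|^\tau.
\]
By Young's and H\"older's inequalities, the norm in the statement is at most
\[
Cr^{-1/2}\|u\|_2^{1/(2\tau)}\|\Lambda u\|_2^{1-1/(2\tau)}+Cr^{-\tau}\|u\|_2.
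\]
Now apply \eqref{eq:samp} and $\|\Lambda_0u\|_2\le\|\Lambda u\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:local}]
We leave centring, and the case $(n,\nu)=(1,1/2)$ of (R), to the end.

\textbf{Step 1 (Construction of $\ell$).} Put $\delta=\min(1,\mathrm{dist}(0,\Pi))$. In (G), $\delta=1$. In (R), $\P(\delta<t)\le Ct^n$ and $2\nu<n$. In both cases $\delta^{-2\nu}$ has a finite moment of some order larger than one.

For dyadic $R\ge2$, let $\ell_R$ be the minimizer under the further constraint $u=0$ on $\{|x|\ge R\}$. It exists by \eqref{eq:samp}, and comparison with $\chi_\delta$ gives $\|\Lambda_0\ell_R\|_2^2\le C\delta^{-2\nu}$. Let $\eta_R\le R$ be the fill distance of $\Pi\cup\{|x|\ge R\}$. By a union bound, each moment of $\eta_R$ is at most a power of $\log R$, up to a constant. The function $\chi_R\ell_{2R}$ competes with $\ell_R$. Pythagoras' theorem and Lemma \ref{lem:cut} give
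\[
\|\Lambda_0(\ell_R-\ell_{2R})\|_2^2=\|\Lambda_0\ell_R\|_2^2-\|\Lambda_0\ell_{2R}\|_2^2\le C(\eta_{2R}/R)^{1/2}\delta^{-2\nu}.
\]
By \eqref{eq:samp} and H\"older's inequality, $\E\|\ell_R-\ell_{2R}\|_{H^\tau}^2\le CR^{-1/3}$. Hence $\ell_R$ converges in $H^\tau$, almost surely and in mean square. The limit $\ell$ is the required minimizer, because $\chi_Ru\to u$ in $H^\tau$ for every competitor $u$. It is continuous with $\ell(0)=1$, so $0<\rho<\infty$.

\textbf{Step 2 (Comparison with $L_i$).} Put $h_i=h$ in (G) and $h_i=(Nq(x_i))^{-1/n}$ in (R). Define
\[
\Pi_i=\{(x_j-x_i)/h_i:j\ne i\},\qquad \delta_i=\min(1,\mathrm{dist}(0,\Pi_i)),\qquad \ell_{N,i}=(\mathbf 1_\X L_i)(x_i+h_i\,\cdot).
\]
Let $\mathcal E$ be the event that, after deleting any one node, the fill distance in $\X$ is at most $\eta=N^{-1/n}\log^2N$. The interior cone condition and a union bound give $\P(\mathcal E)\to1$. We work on $\mathcal E$, where d) follows from \eqref{eq:samp} and $\tau>n/2$. Comparison with a bump function, and \eqref{eq:samp} again, give
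\begin{equation}\label{eq:crude}
\|\Lambda_\kappa L_i\|_2^2\le C(h_i\delta_i)^{-2\nu},\qquad \|\ell_{N,i}\|_2^2\le C(\log N)^{4\tau}\delta_i^{-2\nu}.
\end{equation}

Take a dyadic $R\asymp N^{1/(4n^2)}$, and put $r=Rh_i$ and $\varsigma=R^{-1/(8\tau)}$. Suppose that $x_i$ is at distance at least $\varsigma$ from $\partial\X$. Centre $\chi_r$ at $x_i$. Let $\theta$ be a smooth cutoff at scale $\varsigma$, equal to $1$ within $\varsigma/2$ of $x_i$ and supported in $\X$. For large $N$ we have $\eta\le r\le\varsigma/4$, and
\[
\Lambda_\kappa(\chi_rL_i)=\chi_r\Lambda_\kappa L_i+(\Lambda_\kappa\chi_r-\chi_r\Lambda_\kappa)(\theta L_i)-\chi_r\Lambda_\kappa((1-\theta)L_i).
\]
The function $\theta L_i$ vanishes at the other nodes and outside $\X$, so Lemma \ref{lem:cut} applies to it. Also $\|\Lambda_\kappa(\theta L_i)\|_2\le C\varsigma^{-\tau}\|\Lambda_\kappa L_i\|_2$. Away from the origin the kernel of $\Lambda_\kappa$ is bounded by $C|x|^{-n-\tau}$ \cite[Chapter VI, Section 4]{EStein}. Hence the last term has norm at most $Cr^{n/2}\varsigma^{-n/2-\tau}\|L_i\|_2$. With $\epsilon>0$ denoting an exponent that may decrease from line to line,
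\[
\|\Lambda_\kappa(\chi_rL_i)\|_2\le\Big(1+C\varsigma^{-\tau}\big[(\eta/r)^{1/2}+(r/\varsigma)^{n/2}\big]\Big)\|\Lambda_\kappa L_i\|_2\le(1+N^{-\epsilon})\|\Lambda_\kappa L_i\|_2.
\]

Let $\ell_{R,i}$ be the minimizer of Step 1 for the set $\Pi_i$, and put $\tilde L=\ell_{R,i}((\cdot-x_i)/h_i)$. We have $(\kappa^2+|\xi|^2)^\tau\le(1+Cr)|\xi|^{2\tau}+Cr^{-\tau}$ and $\|\tilde L\|_2\le Cr^\tau\|\Lambda_0\tilde L\|_2$. Since $\chi_rL_i$ competes with $\tilde L$,
\[
\|\Lambda_\kappa\tilde L\|_2^2\le(1+Cr^{1/2})\|\Lambda_0\tilde L\|_2^2\le(1+Cr^{1/2})\|\Lambda_\kappa(\chi_rL_i)\|_2^2\le(1+N^{-\epsilon})\|\Lambda_\kappa L_i\|_2^2.
\]
In turn $\tilde L$ competes with $L_i$. Pythagoras' theorem, \eqref{eq:samp} and \eqref{eq:crude} yield
\begin{equation}\label{eq:close}
\|\ell_{N,i}-\ell_{R,i}\|_2^2\le N^{-\epsilon}\delta_i^{-2\nu}.
\end{equation}

\textbf{Step 3 (Averaging).} Choose a constant $C_0\ge1+\max h_j/h_i$. Obtain $\ell^M$ by clipping $\ell$ to $[-M,M]$ and restricting it to $\{|x|\le M\}$. Set it to zero if $\Pi$ has more than $M^{n+1}$ points in $\{|x|\le C_0M\}$. Apply the same operation to $(\ell_{N,i},\Pi_i)$ and undo the scaling to obtain $L_i^M$. Then b) holds by construction, and a) by dominated convergence.

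Both sums in c) have the form $\sum_ih_i^na(x_i)\Psi(\ell_{N,i},\Pi_i)$. Here $\Psi$ is continuous and of at most quadratic growth on $L^2(\R^n)$, and it depends on $\Pi_i$ only in a fixed ball. In (G), the nodes within $\varsigma$ of $\partial\X$ form a fraction $O(\varsigma)$. So c) follows from \eqref{eq:crude}, \eqref{eq:close} and the convergence of Riemann sums.

In (R), condition on $x_1,x_2$. Except with probability $O(N^{-\epsilon})$, they are at distance at least $\varsigma$ from the boundary and from each other. The restrictions of $\Pi_1,\Pi_2$ to $\{|x|\le R\}$ are then within total variation distance
\[
C(R^{2n}/N+R^{n+1}N^{-1/n})=O(N^{-\epsilon})
\]
of two independent unit Poisson processes. The variables $\delta_i^{-2\nu}$ have a bounded moment of order larger than one, so by \eqref{eq:crude} the exceptional events are negligible. With \eqref{eq:close}, we obtain a coupling such that
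\begin{equation}\label{eq:couple}
\E\big[\mathbf 1_{\mathcal E}\|\ell_{N,i}-\ell^{(i)}\|_2^2\big]\to0,\qquad i=1,2,
\end{equation}
where $\ell^{(1)},\ell^{(2)}$ are independent copies of $\ell$, independent of $x_1,x_2$. The variables $\mathbf 1_{\mathcal E}a(x_i)\Psi(\ell_{N,i},\Pi_i)/q(x_i)$ are therefore exchangeable and uniformly integrable, and any two converge in law to an independent pair. After truncation, Chebyshev's inequality shows that their average tends to $\int a\cdot\E\Psi(\ell,\Pi)$. This is c).

If $(n,\nu)=(1,1/2)$, then $0\le L_i\le1$ and $L_i$ vanishes beyond the neighbours of $x_i$. Between $x_i$ and a neighbour $x_j$ it equals $\sinh(\kappa|x-x_j|)/\sinh(\kappa|x_i-x_j|)$. The function $\ell$ is the piecewise linear hat function of $\Pi\cup\{0\}$. The gaps, multiplied by $N$, have exponential tails, so the same coupling gives \eqref{eq:couple}. The rest is unchanged.

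Finally, centring changes $L$ by $N^{-1/2}\|1-I_N1\|$ in Hilbert--Schmidt norm, and it changes $I_Nf$ by $O(\eta^\tau)\|f\|_\Hk$. This does not affect the conclusions.
\end{proof}

By passing to subsequences along which c) and d) hold almost surely, and conditioning, we may treat the nodes as deterministic from now on. We use three consequences. First, a)--c) give
\begin{equation}\label{eq:LLN}
\sum_ia(x_i)\int wL_i^2\to\rho^2\int aw
\end{equation}
for each $w\in C(\X)$, uniformly for $a$ in a compact subset of $C(\X)$. In particular,
\[
\rho_N^2:=\|L\|_\HS^2/|\X|\to\rho^2.
\]
Second, b) gives $\|L^M\|_{\mathrm{op}}\le C_M'N^{-1/2}$, and therefore $\varepsilon_N:=\|L\|_{\mathrm{op}}\to0$. Third, d) applied to the functions $p(\cdot,t)$ gives $\|\bar\U-\U\|_\HS\le CN^{-1/2}$.

\begin{prop}\label{pr:sub}
In design (G), for all $n$ and $\nu$, we have $\rho<1$ and $|\ell|<1$ almost everywhere. The same holds in design (R) for $(n,\nu)=(1,1/2)$, where $\rho^2=2/3$.
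\end{prop}

\begin{proof}[Proof of Proposition \ref{pr:sub}]
In (G), the constraints say that $\sum_{j\in\Z^n}\hat u(\xi+2\pi j)=1$ almost everywhere. The Cauchy--Schwarz inequality for each $\xi$ identifies the minimizer as the cardinal spline of \cite{MN},
\begin{equation}\label{eq:card}
\hat\ell(\xi)=|\xi|^{-2\tau}\Big/\sum_{j\in\Z^n}|\xi+2\pi j|^{-2\tau}.
\end{equation}
Thus $0<\hat\ell<1$ almost everywhere and $(2\pi)^{-n}\int\hat\ell=1$. It follows that $\rho^2=(2\pi)^{-n}\int\hat\ell^2<1$ and that $|\ell(x)|<1$ for $x\ne0$. In the second case $\ell$ is a hat function whose support has mean length $2$.
\end{proof}

\subsection{A determinant inequality for independent rows}

\begin{lem}\label{lem:det}
Let $B$ be a complex $N\times N$ matrix with independent centred rows $B_i$. Suppose that
\[
\E[B_i^*B_i]\preceq\sum_{a=1}^Ju_{ia}G^a,\qquad u_{ia}\ge0,\quad G^a\succeq0.
\]
Put $G=\sum_aG^a$ and $\beta=\max_a\sum_iu_{ia}G_{ii}$. If $\beta|z|^2<1$, then
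\[
\E|\det(I-zB)|^2\le(1-\beta|z|^2)^{-J}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Expand $\det(I-zB)=\sum_S(-z)^{|S|}\det B_S$ in principal minors. Two different minors are orthogonal, because some centred row occurs in exactly one of them.

The number $\E|\det B_S|^2$ is a symmetric multilinear function of the second-moment matrices of the rows of $B_S$. This function, the mixed discriminant, is nonnegative on positive semidefinite arguments. Hence it is increasing in each argument. For $\sigma:S\to\{1,\dots,J\}$, let $D_S(\sigma)$ be its value at $(G_S^{\sigma(i)})_{i\in S}$. Then
\[
\E|\det B_S|^2\le\sum_\sigma D_S(\sigma)\prod_{i\in S}u_{i\sigma(i)},\qquad \sum_\sigma D_S(\sigma)=|S|!\det G_S\le|S|!\prod_{i\in S}G_{ii}.
\]
The equality is the value when all arguments are $G_S$, and the last step is Hadamard's inequality.

Put $S_a=\sigma^{-1}(a)$. By symmetry, the $|S|!/\prod_a|S_a|!$ maps with the same sizes $|S_a|$ have the same value of $D_S$. Therefore $D_S(\sigma)\le\prod_a|S_a|!\prod_{i\in S}G_{ii}$. Sum over $S_1,\dots,S_J$ and drop the requirement that they be disjoint:
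\[
\E|\det(I-zB)|^2\le\prod_{a=1}^J\sum_{S_a}|S_a|!\prod_{i\in S_a}|z|^2u_{ia}G_{ii}\le\prod_{a=1}^J\sum_{l\ge0}(\beta|z|^2)^l.\qedhere
\]
\end{proof}

Call a complex matrix or vector \emph{row-centred} if its $i$th row is a centred, square-integrable function of $(x_i^+,y_i)$. For such a matrix put
\[
\tn{E}^2=\inf\{\tr G:\ \E[E_i^*E_i]\preceq G\text{ for all }i\}.
\]
This is a norm, because for row vectors $e,e'$ and $\epsilon>0$,
\begin{equation}\label{eq:young}
(e+e')^*(e+e')\preceq(1+\epsilon)e^*e+(1+1/\epsilon)e'^*e'.
\end{equation}
A deterministic family $K$ in $L^2$ gives the row-centred matrix
\[
B(K)=\big(K_j(x_i^+)-\U K_j(x_i)\big)_{i,j},\qquad \tn{B(K)}^2\le\|p\|_\infty\|K\|_\HS^2.
\]
From now on $B=B(L)$, so that $WL=LB$.

\begin{prop}[Stability]\label{pr:stab}
Let $0<r<1/\rho$. Write $M_E=I-z(B+E)$ and $\|\cdot\|_\star=(\E\sup_{|z|\le r}\|\cdot\|^2)^{1/2}$. There are $\delta_0>0$ and $C$ such that, for all large $N$,
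\begin{align}
\|\det M_E\|_\star&\le C,&\|\det M_E-\det M_{E'}\|_\star&\le C\tn{E-E'},\label{eq:det}\\
\|K(\adj M_E)b\|_\star&\le C\sigma\|K\|_\HS,&\|K(\adj M_E-\adj M_{E'})b\|_\star&\le C\sigma\|K\|_\HS\tn{E-E'}.\label{eq:adj}
\end{align}
Here $E,E'$ are any row-centred matrices of norm at most $\delta_0$, $b$ is any row-centred vector with $\E|b_i|^2\le\sigma^2$ for all $i$, and $K$ is any deterministic family in a Hilbert space.
\end{prop}

\begin{proof}[Proof of Proposition \ref{pr:stab}]
Fix $\epsilon>0$ and let $w=\sum_{k\ge0}(1+\epsilon)^{-k}(\U^\dagger)^k1$. Since $(\U^\dagger)^k1\le\|p\|_\infty|\X|$, the function $w$ is continuous. It satisfies $w\ge1$ and $\U^\dagger w\le(1+\epsilon)w$. Partition $\X$ into finitely many cells $\X_a$, and put
\[
u_a(x)=\sup_{t\in\X_a}\frac{p(x,t)}{w(t)},\qquad G^a_{jl}=\int_{\X_a}wL_jL_l.
\]
Then $\E[B_i^*B_i]\preceq\sum_au_a(x_i)G^a$. If the cells are small, uniform continuity gives $\int wu_a\le1+2\epsilon$.

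Let $\tn E\le3\delta_0$, and choose $G^E$ dominating every $\E[E_i^*E_i]$, with $\tr G^E\le10\delta_0^2$. By \eqref{eq:young}, Lemma \ref{lem:det} applies to $B+E$ with the coefficients $(1+\epsilon)u_a(x_i)$ and one more matrix, $G^E/\delta_0$, whose coefficient is $(1+1/\epsilon)\delta_0$. By \eqref{eq:LLN},
\[
\beta\le(1+\epsilon)(1+2\epsilon)\rho^2+C_\epsilon\delta_0+o(1).
\]
Take $r<r'<1/\rho$. Choose $\epsilon$ and then $\delta_0$ so that $\limsup\beta r'^2<1$. The lemma and Cauchy's formula on $|z|=r'$ give $\|\det M_E\|_\star\le C$ for $\tn E\le3\delta_0$.

The map $E\mapsto\det M_E$ is a polynomial. By Cauchy's estimates on complex lines and planes, its first two derivatives are bounded for $\tn E\le\delta_0$. This proves \eqref{eq:det}. For a deterministic vector $e$ we have $\tn{be^\top}\le\sigma|e|$, and the derivative in the direction $be^\top$ is $-z\,e^\top(\adj M_E)b$. The maximum principle removes the factor $z$. This proves \eqref{eq:adj} for scalar families $K=e^\top$. The general case follows by summing squares over an orthonormal basis.
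\end{proof}

Since $\sum_az^aB^a=\adj(I-zB)/\det(I-zB)$, and the denominator is $1$ at $z=0$, a comparison of Taylor coefficients gives for each fixed $a$
\begin{equation}\label{eq:pow}
\|KB^ab\|=O_\P(\sigma\|K\|_\HS),\qquad \|K((B+E)^a-B^a)b\|=O_\P(\sigma\|K\|_\HS\tn E).
\end{equation}
These bounds are uniform in $K$, $b$ and $E$.

For continuous $f$ we have $W^af=LB^{a-1}b$, with $\sigma^2=\|p\|_\infty\|f\|^2$. Let $T:L^2\to C(\X)$ be bounded and deterministic. Apply \eqref{eq:adj} to the images under $T$ of an orthonormal basis, and sum the squares before dividing by the determinant. For $a\ge1$ and deterministic $\varphi\in L^2$, this gives
\begin{equation}\label{eq:WT}
\|W^aT\|_\HS=O_\P(\|T\|_\HS),\qquad \sup_{\|f\|\le1}|\langle\varphi,W^aTf\rangle|=O_\P(\varepsilon_N\|\varphi\|\,\|T\|_\HS).
\end{equation}

\subsection{Limit of the kEDMD operator}

A \emph{noise term of order} $a\ge1$ is a function $Z_a=W^{a-1}(Wf+Vv)$, with $f\in C(\X)$ and $v$ fixed. By \eqref{eq:pow}, $\|Z_a\|=O_\P(1)$, while $\langle\varphi,Z_a\rangle$ and $\|\U Z_a\|$ are $O_\P(\varepsilon_N)$. The next lemma says that $W$ acts on a noise term as if the two were independent.

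\begin{lem}\label{lem:step}
Let each of $H,H'$ be a noise term or a fixed continuous function, and let $w\in C(\X)$. Then
\[
\int w\,(WH+Vv)(WH'+Vv')=\rho^2\int w\,\big[\Gamma(H,H')+v^\top\Sigma v'\big]+o_\P(1).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $\psi=\Gamma(H,H')+v^\top\Sigma v'$. With probability close to one, $\psi$ lies in a fixed compact subset of $C(\X)$, because $p$ is Lipschitz. By \eqref{eq:LLN}, we may replace the right side by $\sum_i\psi(x_i)\int wL_i^2$. By \eqref{eq:pow}, replacing $L$ by $L^M$ everywhere then changes both sides by $O_\P(\|L-L^M\|_\HS)$, uniformly for large $M$. So it suffices to compare the two sides for $L^M$, with $M$ fixed. We drop the superscript, and let constants depend on $M$.

Now $\sum_i|L_i|\le C$, so $H$ and $H'$ are bounded by a constant. The difference of the two sides is $\sum_{i,j}\gamma_{ij}Y_{ij}$, where
\[
\gamma_{ij}=\int wL_iL_j,\qquad Y_{ij}=\xi_i\xi_j'-\mathbf 1_{i=j}\psi(x_i),\qquad \xi_i=H(x_i^+)-\U H(x_i)+v^\top(y_i-g(x_i)),
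\]
and $\xi'$ is defined likewise. The $Y_{ij}$ are bounded. We have $|\gamma_{ij}|\le C/N$, with at most $C$ nonzero entries in each row and column. It is therefore enough to prove that
\begin{equation}\label{eq:dec}
|\E[Y_{ij}Y_{i'j'}]|\le C/N\qquad\text{if }\{i,j\}\cap\{i',j'\}=\emptyset.
\end{equation}

Let $S=\{i,j,i',j'\}$. Define $H^S$ and $H'^S$ by replacing $L_l$ with $0$ for $l\in S$. They do not depend on the data at the nodes of $S$. With them in place of $H,H'$, the variables $Y_{ij}$ and $Y_{i'j'}$ are independent and centred, given the other data.

To bound the effect of this replacement, put
\[
\lambda=\sum_{l\in S}|L_l|,\qquad Pu=\sum_{l\notin S}\big(u(x_l^+)+\U u(x_l)\big)|L_l|.
\]
Telescoping gives $|H-H^S|\le C\sum_aP^a\lambda$, with finitely many terms, and likewise for $H'$. This bound is independent of the data at $S$, and $p$ is bounded. Hence \eqref{eq:dec} follows once $\E\|P^a\lambda\|_{L^1}\le C/N$. This is clear for $a=0$. For $a\ge1$,
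\[
P^a\lambda=\sum_{l_1,\dots,l_a\notin S}|L_{l_1}|\,\Theta_{l_1l_2}\cdots\Theta_{l_{a-1}l_a}\big(\lambda(x_{l_a}^+)+\U\lambda(x_{l_a})\big),\qquad \Theta_{ll'}=|L_{l'}|(x_l^+)+\U|L_{l'}|(x_l).
\]
The row sums of $\Theta$ are bounded, so the closed walks of length at most $a$ at any index have bounded total weight. Erasing loops therefore bounds the sum by $C$ times the corresponding sums over $a'\le a$ distinct indices. For distinct indices the factors are independent. After integration there are $a'+1$ factors, each of mean at most $C/N$, and at most $N^{a'}$ terms.
\end{proof}

\begin{theo}[Limit of kEDMD]\label{th:op}
Let $F=I_Nf+Vv$ and $F'=I_Nf'+Vv'$, with $f,f'\in\Hk$. For $k,l\ge0$, $\varphi\in L^2$ and $w\in C(\X)$, in probability,
\begin{equation}\label{eq:weak}
\langle\varphi,\U_N^kF\rangle\to\langle\varphi,\U^kf\rangle,
\end{equation}
\begin{equation}\label{eq:quad}
\begin{aligned}
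\int w\,\U_N^kF\,\U_N^lF'\to\int w\Big[\U^kf\,\U^lf'&+\sum_{a=1}^{k\wedge l}\rho^{2a}\,\U^{a-1}\Gamma(\U^{k-a}f,\U^{l-a}f')\\
&+\mathbf 1_{k=l}\,\rho^{2k+2}\,\U^k(v^\top\Sigma v')\Big].
\end{aligned}
\end{equation}
In design (G), the error in \eqref{eq:weak} is $O_\P(N^{-1/2})$.
\end{theo}

\begin{proof}[Proof of Theorem \ref{th:op}]
\textbf{Step 1 (Expansion).} We show by induction that, in $L^2$,
\begin{equation}\label{eq:exp}
\U_N^kF=\U^kf+\sum_{a=1}^kW^a\U^{k-a}f+W^kVv+o_\P(1).
\end{equation}
This implies \eqref{eq:weak} and $\|\U_N^kF\|=O_\P(1)$. We start from
\begin{equation}\label{eq:duh}
\U_N^kF=W^kF+\sum_{a=0}^{k-1}W^a\bar\U\,\U_N^{k-1-a}F.
\end{equation}
By \eqref{eq:pow}, $W^k(I_Nf-f)\to0$. Let $T_J$ be the projection on the first $J$ vectors of an orthonormal basis of $L^2$. For $j<k$,
\[
W^a\bar\U\,\U_N^jF-W^a\U^{j+1}f=W^a(\bar\U-\U T_J)\U_N^jF+W^a\U T_J(\U_N^jF-\U^jf)+W^a(\U T_J-\U)\U^jf.
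\]
By \eqref{eq:WT} and the induction hypothesis, the middle term tends to zero, and the other two are $O_\P(\|\U-\U T_J\|_\HS+N^{-1/2})$. Letting $J\to\infty$ proves \eqref{eq:exp}.

\textbf{Step 2 (Products of noise terms).} Let $Z_a$ and $Z'_b$ be the noise terms of arbitrary pairs $(f,v)$ and $(f',v')$. We claim that
\[
\int wZ_aZ_b'\to\mathbf 1_{a=b}\,\rho^{2a}\int w\,\U^{a-1}\big[\Gamma(f,f')+v^\top\Sigma v'\big].
\]
For $a=b=1$ this is Lemma \ref{lem:step}. For $a=1<b$, the lemma gives $\rho^2\int w\,\Gamma(f,Z_{b-1}')$, which tends to zero because $Z_{b-1}'$ does so weakly. For $a,b\ge2$ it gives $\rho^2\int(\U^\dagger w)Z_{a-1}Z_{b-1}'+o_\P(1)$. The claim follows by induction. Together with \eqref{eq:exp} it proves \eqref{eq:quad}.

\textbf{Step 3 (Rate on grids).} For $e\in\R^N$, let $u=\sum_ie_i\chi(2(\cdot-x_i)/h)$. The supports are disjoint, so $\|u\|_2\le Ch^{n/2}|e|$. Interpolation between integer orders gives $\|\Lambda_\kappa u\|_2\le Ch^{-\nu}|e|$. Applying \eqref{eq:samp} to the difference between $u$ and its interpolant gives $\varepsilon_N\le Ch^{n/2}\le CN^{-1/2}$, and centring preserves this bound. By \eqref{eq:duh}, \eqref{eq:pow} and \eqref{eq:WT},
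\[
\langle\varphi,\U_N^kF\rangle=\langle\bar\U^\dagger\varphi,\U_N^{k-1}F\rangle+O_\P(\varepsilon_N)=\dots=\langle\varphi,\bar\U^kI_Nf\rangle+O_\P(\varepsilon_N).
\]
Finally, $\|\bar\U^kI_Nf-\U^kf\|\le CN^{-1/2}$.
\end{proof}

\begin{rem}
Lemma \ref{lem:step} gives $\|\U_Nf-\U f\|^2\to\rho^2\int\Gamma(f,f)$, so $\U_N$ does not converge strongly to $\U$. If $w$ is an invariant density, \eqref{eq:quad} describes the operator $(f,e_1,e_2,\dots)\mapsto(\U f,\rho Df,\rho e_1,\dots)$, where $D$ is the defect operator of $\U$ in $L^2(w)$. This is the isometric dilation of $\U$ \cite{NF}, with its shift part multiplied by $\rho$.
\end{rem}

\subsection{Limit of the kEDMD spectrum}

Regard $\ell$ as a function on $\mathsf E=\Omega\times\R^n$, where $\Omega$ is the probability space of $\Pi$. Give $\mathsf E$ the measure $\mathsf m=\P\otimes dx$. Put
\[
t_d=\int_{\X^d}p(u_1,u_2)\,p(u_2,u_3)\cdots p(u_d,u_1)\,du\le\|p\|_\infty|\X|.
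\]

\begin{defn}[Spurious spectrum]
For $d\ge1$, take independent Poisson processes on $\mathsf E^d$ with intensities $(t_d/d)\,\mathsf m^{\otimes d}$. A point $\gamma=(e_1,\dots,e_d)$ has length $d_\gamma=d$ and weight $w_\gamma=\ell(e_1)\cdots\ell(e_d)$. The \emph{spurious spectrum} $\Xi$ is the multiset that contains, for each $\gamma$, the $d_\gamma$ roots of $\lambda^{d_\gamma}=w_\gamma$.
\end{defn}

\begin{theo}[Spectrum of kEDMD]\label{th:spec}
In the region $|\lambda|>\rho$, the eigenvalues of $\U_N$ converge in law to the union of the eigenvalues of $\U$ and the points of $\Xi$. Precisely, with algebraic multiplicities, the counting measures of the reciprocals $1/\lambda$ converge in law for the vague topology on $\{|z|<1/\rho\}$.
\end{theo}

\begin{proof}[Proof of Theorem \ref{th:spec}]
Let $S_d$ be the compensated sum of the weights of length $d$. Then
\[
\E S_d^2=\E\sum_{d_\gamma=d}w_\gamma^2=t_d\rho^{2d}/d.
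\]
Hence, almost surely,
\[
\mathcal D(z)=\exp\Big(-\sum_dS_dz^d\Big)\prod_\gamma(1-w_\gamma z^{d_\gamma})\,e^{w_\gamma z^{d_\gamma}}
\]
is holomorphic on $\{|z|<1/\rho\}$, and its zeros there are the reciprocals of the points of $\Xi$. Near the origin,
\[
\mathcal D(z)=\exp\Big(-\sum_k\frac{X_k}{k}z^k\Big),\qquad X_k=kS_k+\sum_{\gamma:\ d_\gamma\mid k,\ d_\gamma<k}d_\gamma w_\gamma^{k/d_\gamma}.
\]
The regularized determinant $\det_2(I-zT)$ of a Hilbert--Schmidt operator is entire, and its zeros are the reciprocals of the nonzero eigenvalues. It is continuous in $\|T\|_\HS$, locally uniformly in $z$ \cite[Chapter 9]{Simon}. Put $\bar A=\E A$. We prove that
\begin{equation}\label{eq:Delta}
\Delta_N(z):=e^{z\tr\bar A}\det(I-zA)\ \Longrightarrow\ {\det}_2(I-z\U)\,\mathcal D(z)
\end{equation}
in law, for locally uniform convergence on $\{|z|<1/\rho\}$. The theorem then follows from Hurwitz's theorem.

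\textbf{Step 1 (Removing the mean).} We have $A=\bar A+B$ and $L\bar A=\bar\U L$. The matrix $\bar A$ and the operator $\bar\U$ have the same nonzero eigenvalues. Take a circle $|z|=r<1/\rho$ on which $\det_2(I-z\U)$ does not vanish. On it, $(I-z\bar\U)^{-1}$ is uniformly bounded for large $N$. Put $L_z=(I-z\bar\U)^{-1}L=L(I-z\bar A)^{-1}$. Then
\begin{equation}\label{eq:fact}
I-zA=(I-zB(L_z))(I-z\bar A),\qquad \|L_z-L\|_\HS\le C\|\bar\U\|_\HS\,\varepsilon_N\to0.
\end{equation}
By \eqref{eq:det}, the entire function $\Delta_N(z)-\det_2(I-z\bar\U)\det(I-zB)$ tends to zero in mean square, uniformly over the points of the circle. By Cauchy's formula it tends to zero locally uniformly inside.

It remains to show that $\det(I-zB)\Rightarrow\mathcal D$. Tightness follows from \eqref{eq:det} and Montel's theorem. So we need only the joint convergence of the Taylor coefficients.

\textbf{Step 2 (Counting cycles).} Fix a large $M$, and define $A_M,\bar A_M,B_M$ from $L^M$. The corresponding mean operator has a kernel bounded uniformly in $N$. So Step 1 applies on a small circle, and near the origin
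\[
\det(I-zB_M)=\exp\Big(-\sum_k\frac{\tr A_M^k-\tr\bar A_M^k}{k}z^k\Big)+o_\P(1).
\]

Draw an edge $i\to j$ of weight $L_j^M(x_i^+)$ when this number is nonzero. Each edge has probability at most $C/N$, and the sets of edges leaving different vertices are independent. Consider a union of directed cycles with $v$ vertices, in which two different cycles meet. Some vertex has two different out-neighbours, and their supports must intersect. By b), there are at most $CN^{v-1}$ possible labellings, each present with probability at most $(C/N)^v$. The expected number of such configurations of bounded size is therefore $O(1/N)$.

Let $T_{d,j}$ be the sum of the $j$th powers of the weights of the cycles of length $d$, the weight of a cycle being the product along its edges. With probability $1-O(1/N)$,
\[
\tr A_M^k=\sum_{d\mid k}d\,T_{d,k/d}.
\]
Put $m_j=\int(\ell^M)^j\,d\mathsf m$. By b) and c), the signed measures $\sum_i\big(\int(L_i^M)^j\big)\delta_{x_i}$ have bounded variation and converge weakly to $m_j\,dx$. Their tensor powers converge as well. Moreover,
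\[
\E\,L_{i'}^M(x_i^+)^j=p(x_i,x_{i'})\int(L_{i'}^M)^j+o(1/N),
\]
and repeated indices contribute $O(1/N)$ to the sums over cycles. Hence
\[
\E T_{d,j}\to\frac{t_d}{d}m_j^d,\qquad \tr\bar A_M^k\to t_km_1^k.
\]

In a mixed moment of the $T_{d,j}$, only tuples of cycles that are pairwise equal or disjoint contribute, up to $O(1/N)$. Disjoint cycles are independent. The moment therefore tends to a sum over the partitions of its factors into blocks of equal length $d$. A block with total exponent $j$ contributes the factor $t_dm_j^d/d$. This is the moment formula for the Poisson sums $\sum_{d_\gamma=d}(w_\gamma^M)^j$, where $w_\gamma^M$ is defined from $\ell^M$. These sums have all exponential moments, so the method of moments applies. Thus $\tr A_M^k-\tr\bar A_M^k\Rightarrow X_k^M$ jointly in $k$, where $X_k^M$ is defined as $X_k$ with the weights $w_\gamma^M$.

\textbf{Step 3 (Removing the truncation).} By a), $\E\sum_{d_\gamma=d}(w_\gamma^M-w_\gamma)^2\to0$ for each $d$. Hence the compensated sums, and the power sums of order at least two, converge in probability. So $X_k^M\to X_k$. By \eqref{eq:det}, each coefficient of $\det(I-zB_M)-\det(I-zB)$ is $O_\P(\|L-L^M\|_\HS)$. Letting $N\to\infty$ and then $M\to\infty$ proves \eqref{eq:Delta}.
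\end{proof}

\subsection{Limit of the Koopman Kalman Filter}

\begin{theo}[Limit of KKF]\label{th:filter}
Run \eqref{eq:KKF} with $\alpha=1$. For each $k$, in probability,
\[
\E_\by|\hat\bx_{N,k}-\hat\bx_k^c|^2+|\bP_{N,k}-\bP_k^c|\to0,\qquad c_s=1+\rho^2+\dots+\rho^{2s}.
\]
With $\alpha=1-\rho_N^2$ the same holds with $c\equiv1$, whatever the value of $\rho$. Both statements remain true if $\hat\mu_0$, $\Q_s$ and $\mathcal R_s$ are estimated from independent samples of the initial state and of the lifted noises, whose number tends to infinity.
\end{theo}

\begin{proof}[Proof of Theorem \ref{th:filter}]
We use Proposition \ref{pr:batch}. The means converge to the true means by \eqref{eq:weak}. Since $\U$ is compact, \eqref{eq:weak} also gives $\U\,\U_N^iF\to\U^{i+1}f$ in $L^2$. Apply \eqref{eq:quad} with $w=\pi_s$, and note that $\pi_s(\U^{a-1}\Gamma)=\Q_{s+a}$. By \eqref{eq:Q}, for every $s\ge0$,
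\begin{equation}\label{eq:Qlim}
\Q_s(\U_N^iF,\U_N^jF')\to\sum_{a=0}^{i\wedge j}\rho^{2a}\Q_{s+a}(\U^{i-a}f,\U^{j-a}f')+\mathbf 1_{i=j}\,\rho^{2i+2}\,v^\top\mathcal R_{s+i}v'.
\end{equation}

Insert this in \eqref{eq:CN}, and let $\alpha_\infty$ be the limit of $\alpha$. The coefficient of $\Q_s(\U^{k-s}f,\U^{l-s}f')$ is
\[
c_s=\rho^{2s}+\alpha_\infty\sum_{a=0}^{s-1}\rho^{2a}.
\]
The coefficient of $\mathbf 1_{k=l}v^\top\mathcal R_kv'$ is $\rho^{2k+2}+\alpha_\infty\sum_{a=0}^k\rho^{2a}=c_{k+1}$. Thus $C_N\to C^c$. The value $\alpha_\infty=1$ gives the stated sequence, and $\alpha_\infty=1-\rho^2$ gives $c\equiv1$. The limiting matrices $C^{yy}$ are positive definite, so \eqref{eq:LS} is continuous there.

For sampled moments, \eqref{eq:exp} and \eqref{eq:pow} show that $\U_N^iF$ is within $O_\P(\|L-L^M\|_\HS)+o_\P(1)$ in $L^2$ of a function bounded by $C_M$. Condition on the training data. Chebyshev's inequality handles the bounded function. Markov's inequality handles the remainder, since the states have bounded densities. Letting $M\to\infty$ shows that the sampled means and covariances have the same limits.
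\end{proof}

\subsection{Optimality uniformly in time}

Convergence on each finite horizon does not control long times, since one unstable spurious eigenvalue could eventually dominate. Theorem \ref{th:spec} lets us exclude this. In this part $\hat\mu_0$, $\Q_s$ and $\mathcal R_s$ are exact.

\begin{assu}\label{as:mix}
The $k$-step transition densities satisfy $\sup_{x,t}|p_k(x,t)-\pi(t)|\le C\vartheta^k$ for a probability density $\pi$ and some $\vartheta<1$.
\end{assu}

By Doeblin's theorem this holds, for example, when some $p_k$ is strictly positive.

\begin{theo}[Benign overfitting]\label{th:uniform}
Suppose that Assumption \ref{as:mix} holds and that $\rho<1$.
\begin{enumerate}
\item For $c_s=1+\rho^2+\dots+\rho^{2s}$, there is $\vartheta_1<1$ such that
\[
\E_\by|\hat\bx_k^c-\hat\bx_k^\lin|^2+|(1-\rho^2)\bP_k^c-\bP_k^\lin|\le C\vartheta_1^k.
\]
\item Suppose also that $|\ell|<1$ almost everywhere and that the interpolation is centred. For either choice of $\alpha$ in Theorem \ref{th:filter}, with the corresponding $c$,
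\[
\sup_{k\ge1}\Big(\E_\by|\hat\bx_{N,k}-\hat\bx_k^c|^2+|\bP_{N,k}-\bP_k^c|\Big)\to0\quad\text{in probability}.
\]
\end{enumerate}
In particular, on a regular grid, in every dimension and for every Mat\'ern kernel, centred KKF with $\alpha=1$ satisfies
\[
\limsup_{k\to\infty}\Big(\E_\by|\hat\bx_{N,k}-\bx_k|^2-\tr\bP_k^\lin\Big)\to0,\qquad \limsup_{k\to\infty}\big|(1-\rho^2)\bP_{N,k}-\bP_k^\lin\big|\to0
\]
in probability as $N\to\infty$.
\end{theo}

\begin{proof}[Proof of Theorem \ref{th:uniform}]
\textbf{Step 1 (Perturbation of \eqref{eq:LS}).} Write $C(k,l)$ for the block of covariances between the coordinates of $(\bx_k,\by_k)$ and $(\bx_l,\by_l)$. Consider covariances for which $|C(k,l)|$ decays exponentially in $|k-l|$ and $C^{yy}$ is bounded below, with fixed constants. The coefficients $a_k=C^{xy}(C^{yy})^{-1}=(a_{k,1},\dots,a_{k,k})$ then satisfy
\begin{equation}\label{eq:decay}
|a_{k,j}|\le Ce^{-\epsilon(k-j)}.
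\end{equation}
This is a standard fact (see \cite{Jaffard}). Indeed, conjugation by $\mathrm{diag}(e^{\epsilon j})$ changes $C^{yy}$ by $O(\epsilon)$ in operator norm, by Schur's test. For small $\epsilon$ the conjugated inverse is therefore bounded, as is the row $C^{xy}$ weighted by $e^{\epsilon(k-j)}$.

For two such covariances $C,C'$,
\begin{equation}\label{eq:diff}
a_k-a_k'=\big((C-C')^{xy}-a_k'(C-C')^{yy}\big)(C^{yy})^{-1}.
\end{equation}
Each $\Q_s$ annihilates constants and is bounded on $L^2$, uniformly in $s$. By Assumption \ref{as:mix}, the two covariances $C^c$ considered here belong to the class above. In particular, the true covariance of $\by_{1:k}$ has bounded operator norm. If $m'$ is the true mean, \eqref{eq:decay} gives
\begin{equation}\label{eq:mse}
\E_\by|\hat\bx_k-\hat\bx_k'|^2\le C\|a_k-a_k'\|_{\ell^2}^2+C\sup|m-m'|^2.
\end{equation}

\textbf{Step 2 (Cancellation).} Multiplying $C^c$ by $1-\rho^2$ leaves $a_k$ unchanged and multiplies $\bP_k^c$ by $1-\rho^2$. Since $(1-\rho^2)c_s=1-\rho^{2s+2}$, the $(k,l)$ block of the rescaled covariance differs from the true one by at most
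\[
C\sum_{s=0}^{k\wedge l}\rho^{2s}\vartheta^{k+l-2s}\le C\vartheta_2^{k\vee l}
\]
for some $\vartheta_2<1$. By \eqref{eq:decay} and \eqref{eq:diff}, the two rows of coefficients are exponentially close. Point 1 follows from \eqref{eq:mse} and \eqref{eq:LS}.

\textbf{Step 3 (Mixing of the fitted operator).} Under the hypotheses of point 2, every $|w_\gamma|$ is less than $1$. So $\mathcal D$ has no zero in the closed unit disc. By Assumption \ref{as:mix}, the only zero of $\det_2(I-z\U)$ in that disc is a simple one at $z=1$.

Fix a small $\epsilon>0$. By \eqref{eq:Delta} and Rouch\'e's theorem, there is $r\in(1,1/\rho)$ with the following property. With probability at least $1-\epsilon$ for large $N$, the function $\Delta_N$ has exactly one zero in $\{|z|\le r\}$ and is bounded away from zero on $|z|=r$, by a fixed constant. We choose $r$ so that $\det_2(I-z\U)$ does not vanish on this circle. Centring gives $A\mathbf 1=\mathbf 1$ and $L\mathbf 1=1$. So the zero is exactly $z=1$, and $(I-zA)^{-1}$ has a simple pole there whose residue has range $\C\mathbf 1$.

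Write $F=L(e+b)$, with $e_i=f(x_i)$ and $b_i=v^\top(y_i-g(x_i))$. By \eqref{eq:fact}, on the circle,
\[
L(I-zA)^{-1}(e+b)=L_ze+\frac{L_z\adj(I-zB(L_z))\,\big(b+zB(L_z)e\big)}{\det(I-zB(L_z))}.
\]
The function $L_ze=(I-z\bar\U)^{-1}I_Nf$ is bounded in $L^2$. Hence $b+zB(L_z)e$ is row-centred with bounded variances, and \eqref{eq:adj} bounds the numerator in mean square. The denominator equals $\Delta_N(z)/\det_2(I-z\bar\U)$, which is bounded away from zero on our event. By Markov's inequality, with probability at least $1-2\epsilon$, the norm of the left side has integral at most $C_\epsilon$ over the circle. Its Taylor coefficients are the functions $\U_N^kF$. The residue theorem gives a constant function $\bar F$ such that
\begin{equation}\label{eq:mix}
\|\U_N^kF-\bar F\|\le C_\epsilon r^{-k}\qquad\text{for all }k\ge0.
\end{equation}

\textbf{Step 4 (Uniform convergence).} Work on the event where \eqref{eq:mix} holds for the $n+n_y$ coordinate outputs. There,
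\[
|\Q_s(\U_N^iF,\U_N^jF')|\le Cr^{-i-j}\qquad\text{for all }s,i,j.
\]
The limits in \eqref{eq:Qlim} are deterministic, so they obey the same bound. For fixed $i,j$, the convergence in \eqref{eq:Qlim} is uniform in $s$, because $\{\pi_s\}$ is relatively compact in $C(\X)$. Summing over $i$ and $j$ gives
\[
\sup_k\sum_l|C_N(k,l)-C^c(k,l)|\to0
\]
in probability on this event. For $k\ge k_0$, \eqref{eq:mix} puts $\pi_0(\U_N^kF)$ within $Cr^{-k_0}$ of its value at $k_0$. Hence the means also converge uniformly in $k$.

The blocks of $C_N$ decay exponentially, and $C_N^{yy}$ is bounded below because $\alpha$ stays away from zero. So Step 1 applies, and \eqref{eq:diff}, \eqref{eq:mse} and \eqref{eq:LS} give uniform convergence on the event. Since $\epsilon$ is arbitrary, point 2 follows.

On a grid the hypotheses on $\rho$ and $\ell$ hold by Proposition \ref{pr:sub}. The estimator $\hat\bx_{N,k}$ is affine in the observations, so
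\[
\E_\by|\hat\bx_{N,k}-\bx_k|^2=\tr\bP_k^\lin+\E_\by|\hat\bx_{N,k}-\hat\bx_k^\lin|^2.
\]
Points 1 and 2 now give the last statement.
\end{proof}

\section{Explicit results}

The values in this section are computed from the theorems. They do not come from simulations.

\subsection{The limit of the gain and of the reported error}

Take $\X=[0,1]$, $p\equiv1$, a uniform initial state, uniform random nodes and $\nu=1/2$. Let $\by_k=\bx_k+\mathbf v_k$. The noise is centred with variance $1/12$, and it has a smooth density with support $[-1,1]$. This system satisfies Assumptions 1 and 2 of \cite{OOR}.

Here $\hat\bx_k^\lin=\frac12+\frac12(\by_k-\frac12)$ and $\bP_k^\lin=1/24$. Since $\rho^2=2/3$, we have $c_k=3(1-(2/3)^{k+1})$. By Theorem \ref{th:filter}, the gain of KKF tends to $c_k/(c_k+c_{k+1})$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Time $k$&$1$&$2$&$3$&$\infty$\\
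\midrule
Limit of the KKF gain&$15/34$&$57/122$&$195/406$&$1/2$\\
Limit of $\bP_{N,k}/\bP_k^\lin$&$1.86$&$2.25$&$2.50$&$3$\\
\bottomrule
\end{tabular}
\caption{Limits as $N\to\infty$. The gain corrects itself over time, and the reported variance triples.}
\end{table}

Thus neither the estimate nor the covariance converges to that of the exact lifted filter. The conclusion of \cite[Theorem 5]{OOR} fails in this example. Moreover $\hat\bx_k^\lin$ leaves $[0,1]$ with positive probability, so it is not the conditional expectation.

A smoother kernel can make the reported error worse. On a one-dimensional grid with $\nu=3/2$, formula \eqref{eq:card} gives the cardinal cubic spline and $\rho^2\approx0.874$. The estimate is again the best affine one in the long run, but the covariance is overstated about eightfold.

\subsection{False slow modes}

For $(n,\nu)=(1,1/2)$, in either design, the nonzero values of $\ell$ have the distribution $2\,dw$ on $(0,1)$ under $\mathsf m$. The cycles of length one therefore produce a Poisson process of real eigenvalues in $(\sqrt{2/3},1)$, with constant intensity $2t_1=2\int p(x,x)\,dx$. For $\epsilon<1-\sqrt{2/3}$, the limiting probability of a spurious eigenvalue in $(1-\epsilon,1)$ is at least $1-e^{-2t_1\epsilon}$. This happens even for $p\equiv1$, where the states are independent and the only nonzero Koopman eigenvalue is $1$.

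\section{Discussion}

The success of KKF comes from a cancellation. Interpolation stores the training noise in oscillations at the scale of the node spacing. The true Koopman operator would erase them in one step. The fitted operator keeps them and multiplies their energy by $\rho^2$. The filter therefore counts each noise source about $1+\rho^2+\rho^4+\cdots$ times. Since $\U_N$ and $\G_N$ are fitted with the same interpolant, process noise and observation noise receive the same factor, and the Kalman gain does not depend on a common factor. An analysis through operator-norm errors cannot detect this, because those errors do not tend to zero.

Two practical points follow. When $\rho<1$, confidence intervals based on $\bP_{N,k}$ are eventually too wide by the factor $(1-\rho^2)^{-1/2}$. The choice $\alpha=1-\rho_N^2$, which is computed from the nodes alone, corrects them. Also, an isolated kEDMD eigenvalue near the unit circle is not by itself evidence of a slow mode, however large $N$ is.

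Several questions are not settled here.
\begin{itemize}
\item For random nodes with $\nu<n/2$, we do not determine whether $\rho<1$ or $|\ell|<1$. Theorems \ref{th:op}--\ref{th:filter} hold regardless, but Theorem \ref{th:uniform} is then conditional on these properties.
\item We prove the rate $N^{-1/2}$ only for the averages \eqref{eq:weak} on grids, and we give no rate for the filter.
\item We make no claim about the eigenvalues in $|\lambda|\le\rho$.
\item Our results concern the recursion for which the error bounds of \cite{OOR} are stated. Algorithm 2 of that paper also projects the estimate to the state space and lifts it again at each step. That nonlinear variant is not covered.
\end{itemize}

\section{Conclusion}

We have found the large-sample limit of unregularized kEDMD for stochastic systems, and of the Kalman filter built on it. One constant $\rho$ determines the error of the operator and the inflation of the covariances. Outside the disc of that radius, the spurious eigenvalues follow an explicit Poisson law. On regular grids $\rho<1$. For mixing systems, centred KKF then attains in the long run the smallest error available to any affine filter, although the operators it uses never converge to the true ones.

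\end{document}
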